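\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\supp}{supp}

\title{Exceptional sets for parabolic regularity and twice epi-differentiability of a class of non-amenable functions}
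\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be the composition of a piecewise twice differentiable function, strictly continuous relative to its domain, with a parabolically semidifferentiable mapping on $\R^n$. Under a metric subregularity qualification, Liu and Pan proved that $f$ is properly twice epi-differentiable for every regular subgradient for which it is parabolically regular. We determine how far parabolic regularity can be dispensed with. Call $v$ exceptional if it is a regular subgradient at some point where the qualification holds and one of the two properties fails for $v$. For $n\ge2$, we prove that the sets of exceptional vectors of these functions are exactly the Lebesgue null analytic subsets of $\R^n$. Each such set is realized by a continuously differentiable function for which both properties fail together. The hypothesis is thus superfluous for almost every $v$, although it can fail, along with the conclusion, for a residual set of $v$.
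\end{abstract}

\noindent{\bf AMS classification:} 49J52; 90C46; 26B05; 28A05

\section{Introduction}

Let $\R^n$ carry the Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. We study
\begin{equation}\label{ffun}
f(x):=\vartheta(F(x))\quad{\rm for}\ x\in\R^n,
\end{equation}
where $\vartheta:\R^m\to\R\cup\{\infty\}$ and $F:\R^n\to\R^m$ obey the standing hypothesis of Liu and Pan \cite{LP}.

\begin{assumption}\label{ass}
{\bf(i)} $\vartheta$ is piecewise twice differentiable: its domain is a union of nonempty convex polyhedra $C_1,\dots,C_s$, and on $C_i$ it agrees with a function $\vartheta_i$ that is twice differentiable near $C_i$. Moreover, $\vartheta$ is strictly continuous (locally Lipschitz) relative to its domain.

\noindent{\bf(ii)} $F$ is parabolically semidifferentiable at every point of an open set $\cO\supset\dom f$.
\end{assumption}

Since $F$ may be nonsmooth and $\vartheta$ nonconvex, this class contains the group SCAD and MCP penalties and the indicators of disjunctive, second-order cone and semidefinite constraints. Its members need not be amenable, prox-regular or semi-algebraic, and $F$ need not be locally Lipschitz.

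Rockafellar \cite{Roc88} established twice epi-differentiability for fully amenable functions. Mohammadi, Mordukhovich and Sarabi \cite{MMS,MS} reached many more functions through parabolic regularity, which says that the second subderivative can be computed along parabolas. Liu and Pan carried this approach over to \eqref{ffun}. Under the metric subregularity qualification condition (MSQC), they showed that parabolic regularity for a regular subgradient implies proper twice epi-differentiability \cite[Theorem 4.4]{LP}. They also gave a sufficient condition for parabolic regularity \cite[Theorem 5.1]{LP}. Other conditions that justify working with parabolas are second-order regularity \cite{BCS} and second-order gph-regularity \cite{LXZ}. All of them are additional hypotheses at the point of interest, and they leave open how often Assumption \ref{ass} and the MSQC suffice by themselves.

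A standard way to ask ``how often'' is to tilt the objective:
\begin{equation}\label{prob}
\min_{x\in\R^n}\ f(x)-\ip{v}{x}.
\end{equation}
Generic second-order theory goes back to Spingarn and Rockafellar \cite{SR} for smooth nonlinear programs. For convex functions, generic twice epi-differentiability and nondegeneracy are treated in \cite{Roc85} and \cite{DL}. For semi-algebraic functions, Drusvyatskiy, Ioffe and Lewis \cite{DIL} showed that, for $v$ outside a set of dimension less than $n$, every critical point of \eqref{prob} has an active manifold and a parabolic condition characterizes quadratic growth. The smoothness, convexity and semi-algebraicity used in these works are absent from Assumption \ref{ass}.

The purpose of this paper is to find the exact limit of \cite[Theorem 4.4]{LP} once parabolic regularity is no longer assumed. Let $\cE(f)$ be the set of those $v$ for which there is a point $x$ such that the MSQC holds at $x$, $v$ is a regular subgradient at $x$, and $f$ is not both parabolically regular and properly twice epi-differentiable at $x$ for $v$. Our main result, Corollary \ref{main}, reads as follows.
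\begin{quote}\itshape
For $n\ge2$, a set $N\subset\R^n$ equals $\cE(f)$ for some $f$ satisfying Assumption \ref{ass} if and only if $N$ is analytic and has Lebesgue measure zero.
\end{quote}
In Section \ref{sec3} we derive a structure theorem for parabolically semidifferentiable mappings, and in Section \ref{sec4} we use it to show that $\cE(f)$ is null. In Section \ref{sec5} we construct a function with any prescribed null analytic set as $\cE(f)$. In this example $\vartheta$ is the identity on $\R$, and $F$ is a $C^1$ function whose gradient has a modulus of continuity as close to Lipschitz as we please. In contrast with the semi-algebraic case, $\cE(f)$ can therefore be residual, have Hausdorff dimension $n$, or fail to be Borel. The bad points of the example are stationary for \eqref{prob} but are not local minimizers. We do not determine the exceptional sets that arise from local minimizers alone, or from convex $f$.

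Several tools are borrowed. Section \ref{sec3} combines Baire's theorem with density, as in the first-order theory of Zaj\'{\i}\v{c}ek \cite{Zaj}. Related stratifications were obtained by Luiro \cite{Luiro} for directionally differentiable Lipschitz functions and by Menne and Santilli \cite{MeS} for closed sets. The main difficulty in Section \ref{sec5} is that $F$ must be parabolically semidifferentiable at \emph{every} point, while $N$ may be dense. We first build a twice differentiable function whose gradient takes each value in $N$ at a point where the Hessian vanishes. On the line, functions of this kind come from Zahorski's constructions \cite{Zah}. In $\R^n$ we use the iteration of Rubio de Francia \cite{RdF} and a truncation in the spirit of \cite{AF}. Small Lipschitz mappings with a large derivative on a singular set are familiar from work on the converse of Rademacher's theorem \cite{ACP,DR}. The closest statement to our Lemma \ref{laplace} that we know is due to De Masi and Marchese \cite{DM}, who prescribe the divergence outside a set that is small for a given singular measure.

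\medskip\noindent{\bf Notation.}
$\B(x,r)$ is a closed ball and $\B:=\B(0,1)$. A ball $Q$ has center $x_Q$ and radius $r_Q$, and $KQ:=\B(x_Q,Kr_Q)$. We write $|S|$ for Lebesgue measure, $\delta_S$ for the indicator function, $d_\Omega:=\dist(\cdot,\R^n\setminus\Omega)$ and $q:=\frac12\|\cdot\|^2$. Matrices carry the operator norm. A set is \emph{analytic} if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Projections of Borel subsets of Polish spaces are analytic \cite[Section 14]{Kec}.

\section{Preliminaries}

The terminology is that of \cite{RW,LP}. We use without comment the theorems of Rademacher and Lebesgue, Morrey's inequality and the area formula \cite{EG}.

\subsection{Second and parabolic subderivatives}

Let $x\in\dom f$. A vector $v$ is a regular subgradient, written $v\in\widehat\partial f(x)$, if $f(x')\ge f(x)+\ip{v}{x'-x}+o(\|x'-x\|)$. The MSQC holds at $x$ if, for some $\kappa>0$,
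\[
\dist(x',\dom f)\le\kappa\dist(F(x'),\dom\vartheta)\quad\text{for all $x'$ near $x$}.
\]
The subderivative is $df(x)(w):=\liminf_{\tau\downarrow0,w'\to w}\tau^{-1}[f(x+\tau w')-f(x)]$, and the critical cone is $\mathcal C_f(x,v):=\{w\mid df(x)(w)=\ip vw\}$. Put
\begin{gather*}
\Delta^2_\tau f(x|v)(w):=\frac{f(x+\tau w)-f(x)-\tau\ip vw}{\tau^2/2},\qquad
d^2f(x|v)(w):=\liminf_{\tau\downarrow0,w'\to w}\Delta^2_\tau f(x|v)(w'),\\
d^2f(x)(w|z):=\liminf_{\tau\downarrow0,z'\to z}\frac{f(x+\tau w+\frac12\tau^2z')-f(x)-\tau df(x)(w)}{\tau^2/2}\quad\text{when $df(x)(w)$ is finite}.
\end{gather*}
For $w\in\mathcal C_f(x,v)$, the substitution $w'=w+\frac12\tau z'$ and compactness give
\begin{equation}\label{pineq}
\inf_{z}\big\{d^2f(x)(w|z)-\ip vz\big\}
=\inf_{R\in\mathbb N}\ \liminf_{\tau\downarrow0}\inf_{\|w'-w\|\le R\tau}\Delta^2_\tau f(x|v)(w')\ \ge\ d^2f(x|v)(w).
\end{equation}

\begin{definition}
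The function $f$ is \emph{parabolically regular} at $x$ for $v$ if equality holds in \eqref{pineq} for all $w\in\mathcal C_f(x,v)$. It is \emph{twice epi-differentiable} at $x$ for $v$ if each $w$ and each sequence $\tau_k\downarrow0$ admit $w^k\to w$ with $\Delta^2_{\tau_k}f(x|v)(w^k)\to d^2f(x|v)(w)$. It is \emph{properly} so if, in addition, $d^2f(x|v)$ is proper.
\end{definition}

The sequential form of parabolic regularity in \cite[Definition 2.12]{LP} also asks that the infimum over $z$ be attained. Theorems \ref{generic} and \ref{example} hold for either form.

\begin{definition}(see \cite[Definition 2.8]{LP})
A mapping $G$ into $\R^k$ is \emph{parabolically semidifferentiable} at $x$ if, for all $w$ and $z$, the following limits exist in $\R^k$:
\begin{align}
dG(x)(w)&:=\lim_{\tau\downarrow0,w'\to w}\tau^{-1}[G(x+\tau w')-G(x)],\nonumber\\
G''(x;w,z)&:=\lim_{\tau\downarrow0,z'\to z}2\tau^{-2}\big[G(x+\tau w+\tfrac12\tau^2z')-G(x)-\tau dG(x)(w)\big].\label{psd}
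\end{align}
\end{definition}

In this case $dG(x)$ is continuous and positively homogeneous, and $G(x+h)=G(x)+dG(x)(h)+o(\|h\|)$. For fixed $w$, the quotients in \eqref{psd} converge to a continuous function, uniformly on bounded sets of $z'$ \cite[Theorems 7.14 and 7.21]{RW}. Substitution in the definition shows that the property is preserved by composition. Twice differentiable mappings have it. So do continuous piecewise affine mappings, because they are Lipschitz and a parabola stays in one polyhedral piece for small $\tau>0$.

\subsection{Functions with bounded Hessian}

Let $\cD$ be the space of functions $u:\R^n\to\R$ that are twice differentiable at every point and have a bounded Hessian. The Hessian need not be continuous. We say that $u$ has a \emph{quadratic expansion} at $x$ if $u(x')=P(x')+o(\|x'-x\|^2)$ for a polynomial $P$ of degree at most two.

\begin{lemma}\label{glue}
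{\bf(i)} If $u$ has a quadratic expansion $P_x$ at each $x\in\R^n$ and $\|\nabla^2P_x\|\le C$ for all $x$, then $u\in\cD$ and $\nabla^2u(x)=\nabla^2P_x$.

\noindent{\bf(ii)} Let $\Omega\ne\R^n$ be open. If $u$ is twice differentiable on $\Omega$ with bounded Hessian and $|u|\le Cd_\Omega^4$ on $\R^n$, then $u\in\cD$, and $\nabla u$ and $\nabla^2u$ vanish off $\Omega$.
\end{lemma}
\begin{proof}
The continuous functions $Cq\pm u$ have nonnegative second symmetric derivatives along every line, so they are convex by Schwarz's theorem. Hence $\nabla u$ is Lipschitz. The functions $t^{-2}(u-P_x)(x+t\,\cdot)$ have equi-Lipschitz gradients and tend to $0$ locally uniformly as $t\downarrow0$. Their gradients therefore do the same, which proves (i). Part (ii) follows by taking $P_x=0$ for $x\notin\Omega$.
\end{proof}

\section{Second-order structure of parabolically semidifferentiable mappings}\label{sec3}

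In this section $G:\cO\to\R^k$ is parabolically semidifferentiable at every point of an open set $\cO\subset\R^n$. Write $g_x:=dG(x)$ and consider the linear subspace
\[
\Lambda_x:=\{(e,c)\in\R^n\times\R^k\mid g_x(w+te)=g_x(w)+tc\ \text{ for all } w\in\R^n,\ t\in\R\}.
\]
For $j\in\mathbb N$ with $\B(x,2/j)\subset\cO$, let $K_j(x)$ consist of the nonnegative multiples of the unit vectors $w$ satisfying
\begin{equation}\label{cone}
\|G(x+tw+t^2z)-G(x)-tg_x(w)\|\le jt^2\quad\text{for all } 0<t\le1/j,\ z\in\B.
\end{equation}
These cones are closed and increase to $\R^n$. If unit vectors $w,w'\in K_j(x)$ are at distance $t\le1/j$, then $x+tw'=x+tw+t^2z$ with $z\in\B$, so \eqref{cone} yields $\|g_x(w)-g_x(w')\|\le2jt$. Thus \emph{$g_x$ is Lipschitz on each $K_j(x)$}.

We first show that an approximate invariance of $g_x$ is close to an exact one, with a linear bound.

\begin{lemma}\label{stable}
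For each $x\in\cO$, every sufficiently small $\eta>0$ has the following property. Let $\|e\|\le1$, $c\in\R^k$ and $0<\delta\le\eta$. If $\|g_x(w+e)-g_x(w)-c\|\le\delta$ for all $w\in\B$ outside a set of measure at most $\eta$, then $\dist((e,c),\Lambda_x)\le\delta/\eta$.
\end{lemma}
\begin{proof}
Drop the subscript $x$. We note first that
\begin{equation}\label{local}
g(w+e)=g(w)+c\ \text{ for all $w$ near }0\quad\Longrightarrow\quad(e,c)\in\Lambda.
\end{equation}
Indeed, homogeneity gives $g(w+te)=g(w)+tc$ for each $w$ and all large $t$. Comparing this identity at $(w,t)$ and at $(w+t'e,t-t')$ gives $g(w+t'e)=g(w)+t'c$ for every $t'\in\R$.

Suppose that the property fails for a sequence $\eta_l\downarrow0$, with data $(e_l,c_l,\delta_l)$. The sequence $(e_l,c_l)$ is bounded. Subtracting its projection onto $\Lambda$ does not change $g(w+e_l)-g(w)-c_l$, so we may take $(e_l,c_l)\in\Lambda^\perp$. With $s_l:=\|(e_l,c_l)\|>\delta_l/\eta_l$ we get
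\begin{equation}\label{inmeas}
s_l^{-1}[g(\cdot+e_l)-g-c_l]\to0\quad\text{in measure on }\B.
\end{equation}
By continuity of $g$ and \eqref{local}, every cluster point of $(e_l,c_l)$ lies in $\Lambda\cap\Lambda^\perp$. Hence $s_l\to0$. Along a subsequence, $(e_l,c_l)/s_l$ tends to a unit vector $(e,c)\in\Lambda^\perp$.

Let $g^j$ be a Lipschitz extension of $g|_{K_j}$ to $\R^n$. Since $|\{w\in K_j\cap\B\mid w+e_l\notin K_j\}|\to0$, relation \eqref{inmeas} and Rademacher's theorem give $(g^j)'(w)e=c$ for almost every $w\in K_j\cap\B$. In particular $e\ne0$. On almost every line parallel to $e$, each component of $t\mapsto g(w+te)-tc$ therefore maps $\{t\mid w+te\in K_j\cap\B\}$ onto a null set, for every $j$. This component is continuous and has a null image on the interval $\{t\mid w+te\in\B\}$, so it is constant there. By continuity the same holds on all lines parallel to $e$. Now \eqref{local} gives $\frac12(e,c)\in\Lambda$, a contradiction.
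\end{proof}

\begin{definition}
A \emph{chart} for $G$ consists of a splitting $\R^n=\R^d\times\R^{n-d}$ obtained by permuting coordinates ($0\le d\le n$), a set $E\subset\R^d$, and mappings $\gamma:\R^d\to\R^{n-d}$ and $\alpha:\R^d\to\R^k$ with Lipschitz derivatives. We require that, for each $u\in E$, the point $x_u:=(u,\gamma(u))$ lie in $\cO$ and, for all $(p,y)$,
\begin{equation}\label{chart}
G(x_u)=\alpha(u),\qquad g_{x_u}(p,\gamma'(u)p+y)=\alpha'(u)p+\sigma_u(y),\quad\text{where }\sigma_u(y):=g_{x_u}(0,y).
\end{equation}
The chart \emph{covers} the points $x_u$ with $u\in E$.
\end{definition}

The set $E$ is not assumed measurable. It matters in the next result that no point of $\cO$ is left out, since a null set of points may carry a non-null set of subgradients.

\begin{proposition}\label{cover}
Countably many charts cover $\cO$.
\end{proposition}
\begin{proof}
The space $\Lambda_x$ contains no $(0,c)$ with $c\ne0$. After a permutation of the coordinates of $\R^n$, it is thus the graph of a linear mapping $M_x:\R^d\to\R^{n-d}\times\R^k$. Choose $i\in\mathbb N$ such that $\|M_x\|\le i$ and Lemma \ref{stable} holds with $\eta=1/i$. Then choose $j$ with $|\B\setminus K_j(x)|\le6^{-n-1}/i$. Split $\cO$ into countably many sets on which $i$, $j$, $d$ and the permutation are constant and whose diameters are small in terms of $i$ and $j$. It suffices to cover one such set.

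Take distinct points $x,x'$ in it, and put $\rho:=\|x'-x\|$ and $(e_0,c_0):=\rho^{-1}(x'-x,G(x')-G(x))$. Expanding $G(x+\rho w)$ by \eqref{cone}, once from $x$ and once from $x'$, we obtain
\begin{equation}\label{two}
\|g_x(w)-c_0-g_{x'}(w-e_0)\|\le13j\rho
\end{equation}
for all $w\in2\B$ with $w\in K_j(x)$ and $w-e_0\in K_j(x')$. The excluded part of $2\B$ has measure at most $(2^n+3^n)6^{-n-1}/i$.

Let $w\in\B$. For $(e,c)\in\Lambda_{x'}$ with $\|e\|\le1$, use \eqref{two} at $w$ and at $w+e$. For $(e,c)=(e_0,c_0)$, use it at $w$ and at $(w+e_0)/2$, and multiply the second inequality by $2$. In both cases the terms with $g_{x'}$ cancel, and
\[
\|g_x(w+e)-g_x(w)-c\|\le39j\rho
\]
outside a set of measure at most $(1+2^n)(2^n+3^n)6^{-n-1}/i\le1/i$. Lemma \ref{stable} gives $\dist((e,c),\Lambda_x)\le39ij\rho$.

Write $(x,G(x))=(u,Y)$ and $(x',G(x'))=(u',Y')$ with $u,u'\in\R^d$. We have shown that
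\[
\|Y'-Y-M_x(u'-u)\|\le C\rho^2,\qquad\|M_{x'}-M_x\|\le C\rho,
\]
where $C$ depends only on $i$ and $j$. If $C\rho\le\frac12$, the first inequality implies $\rho\le2(1+i)\|u'-u\|$. Hence $(Y,M_x)$ is a function of $u$, and both inequalities hold with $\|u'-u\|$ in place of $\rho$ and a larger $C$. By Whitney's extension theorem \cite[Chapter VI, Theorem 4]{Stein}, there is a mapping $(\gamma,\alpha)$ on $\R^d$ with Lipschitz derivative that has value $Y$ and derivative $M_x$ at each such $u$. The definition of $\Lambda_x$ now gives \eqref{chart}.
\end{proof}

At almost every point of a chart, the expansions along separate parabolas merge into a single one.

\begin{proposition}\label{expand}
Given a chart, for all $u\in E$ outside a null subset of $\R^d$ the mappings $\gamma$ and $\alpha$ are twice differentiable at $u$ and
\begin{equation}\label{aniso}
G(u+p,\gamma(u+p)+y)=\alpha(u+p)+\sigma_u(y)+o(\|p\|^2+\|y\|).
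\end{equation}
\end{proposition}
\begin{proof}
For $d=0$ this is the first-order expansion, so let $d\ge1$. After removing a null set, $\gamma$ and $\alpha$ are twice differentiable at every $u\in E$. The continuous mapping $H(u,y):=G(u,\gamma(u)+y)-\alpha(u)$ is then parabolically semidifferentiable at $(u,0)$, with $H(u,0)=0$ and $dH(u,0)(p,y)=\sigma_u(y)$. Let $\|\cdot\|_\infty$ be the supremum norm over the unit ball of $\R^{n-d}$. For each $p$, the functions
\[
h^u_t(p):=t^{-2}H(u+tp,t^2\,\cdot)
\]
converge in this norm as $t\downarrow0$. For small fixed $t$ they depend continuously on $p\in\B$.

Fix $\eps>0$ and $u\in E$. The closed sets $\{p\in\B\mid\|h^u_t(p)-h^u_{t'}(p)\|_\infty\le\eps\text{ for all }t,t'\le1/j\}$ increase to $\B$. By Baire's theorem they have interior points for large $j$. Take $j$ so large that also $\|H(u,y)-\sigma_u(y)\|\le\eps\|y\|$ for $\|y\|\le1/j$. Inside the $j$th set choose a rational open ball $U$ on which $h^u_{1/j}$ oscillates by at most $\eps$. Then
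\begin{equation}\label{osgood}
\|h^u_t(p)-h^u_{t'}(p')\|_\infty\le3\eps\quad\text{for }p,p'\in U,\ 0<t,t'\le1/j.
\end{equation}
By separability, $E$ splits into countably many sets $S$ on which $j$ and $U$ are constant and $\|\sigma_u-\sigma_{u'}\|_\infty\le\eps$.

For any set $S$, let $S^\sharp:=\{u\in S\mid\dist(u+p,S)=o(\|p\|)\}$. The density theorem, applied to the closure of $S$, shows that $S\setminus S^\sharp$ is null. If $S$ is one of our pieces and $u\in S^\sharp$, there are $t'\le1/j$ and $p'\in U$ with $u+t'p'\in S$. Thus $\|h^u_{t'}(p')-\sigma_u\|_\infty\le2\eps$, and \eqref{osgood} gives
\begin{equation}\label{five}
\|h^u_t(p)-\sigma_u\|_\infty\le5\eps\quad\text{for }u\in S^\sharp,\ p\in U,\ 0<t\le1/j.
\end{equation}
Now let $u\in(S^\sharp)^\sharp$, and let $t:=(\|p\|^2+\|y\|)^{1/2}>0$ be small. The ball $u+p-tU$ contains a point $u'\in S^\sharp$. Applying \eqref{five} at $u'$, we obtain $\|H(u+p,y)-\sigma_u(y)\|\le6\eps t^2$. Letting $\eps$ run through a sequence tending to $0$ completes the proof.
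\end{proof}

\section{Generic parabolic regularity and twice epi-differentiability of $f$}\label{sec4}

To apply the preceding section, we represent $f$ by two finite functions.

\begin{lemma}\label{reduce}
Under Assumption \ref{ass}, let $R\in\mathbb N$ and $\cO_R:=\{x\in\cO\mid\|F(x)\|<R\}$. There is a parabolically semidifferentiable $G=(G_1,G_2):\cO_R\to\R^2$ such that, on $\cO_R$,
\[
f=G_1+\delta_{\{G_2=0\}}\quad\text{and}\quad G_2\ge\dist(F(\cdot),\dom\vartheta).
\]
\end{lemma}
\begin{proof}
The Euclidean projection $\Pi_i$ onto $C_i$ is piecewise affine. The function $\vartheta$ is Lipschitz, say with constant $L$, on the compact set $\bigcup_i\Pi_i(R\B)$. Put
\[
G_1:=\min_i\big\{\vartheta_i(\Pi_iF)+L\|F-\Pi_iF\|_1\big\},\qquad G_2:=\min_i\|F-\Pi_iF\|_1.
\]
Both are compositions of parabolically semidifferentiable mappings. If $F(x)\in\dom\vartheta$, every term in the first minimum is at least $\vartheta(F(x))$, with equality when $F(x)\in C_i$. The assertions follow.
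\end{proof}

\begin{theorem}\label{generic}
Under Assumption \ref{ass} there is a null set $N\subset\R^n$ with the following property. Suppose that $v\notin N$, that $v\in\widehat\partial f(x)$, and that the MSQC holds at $x$. Then $f$ is parabolically regular and properly twice epi-differentiable at $x$ for $v$, and the infimum over $z$ in \eqref{pineq} is attained. Moreover, $\mathcal C_f(x,v)$ is a subspace, and $d^2f(x|v)$ is a nondegenerate quadratic form on it and equals $\infty$ elsewhere.
\end{theorem}
\begin{proof}
By Lemma \ref{reduce} and Proposition \ref{cover}, it suffices to treat the points covered by one chart for one mapping $G$. Remove from $E$ all $u$ with $x_u\notin\dom f$. Since $G_2\ge0$, \eqref{chart} shows that $\alpha_2$ and $\alpha_2'$ vanish on $E$. We may therefore replace $\alpha_2$ by $0$.

\medskip\noindent{\bf Step 1: the null set.}
Define a locally Lipschitz mapping of $\R^d\times\R^{n-d}$ into itself by
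\[
\Xi(u,\nu):=(\nabla\alpha_1(u)-\gamma'(u)^\top\nu,\ \nu).
\]
For every $u\in\R^d$ with $x_u\in\cO_R$, write $g_{x_u}(0,\cdot)=\sigma_u=(\sigma_{u,1},\sigma_{u,2})$ and consider the closed convex set
\[
D(u):=\{\nu\in\R^{n-d}\mid\ip\nu y\le\sigma_{u,1}(y)\text{ whenever }\sigma_{u,2}(y)=0\}.
\]
The mapping $u\mapsto\sigma_u\in C(\B,\R^2)$ is Borel, being locally a pointwise limit of continuous mappings. The relation $\nu\notin D(u)$ is an $F_\sigma$ condition on $(\sigma_u,\nu)$. Also, $\nu\in\inte D(u)$ if and only if, for some $l$, the translates of $\nu$ by $\pm1/l$ in each coordinate belong to $D(u)$. Hence $\{(u,\nu)\mid\nu\in{\rm bd}\,D(u)\}$ is Borel. Its sections are boundaries of convex sets, so it is null by Fubini's theorem.

Let $N$ be the image under $\Xi$ of the union of three sets:
\begin{itemize}
\item the pairs $(u,\nu)$ with $\nu\in{\rm bd}\,D(u)$;
\item the pairs with $u$ in the null set of Proposition \ref{expand};
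\item the pairs at which $\Xi$ is differentiable with singular derivative.
\end{itemize}
By the area formula, $N$ is null.

\medskip\noindent{\bf Step 2: the lower estimate.}
Let $u\in E$, let the MSQC hold at $x=x_u$, and let $v\in\widehat\partial f(x)\setminus N$. If $dG_2(x)(w)=0$, the MSQC provides points $x+\tau w+o(\tau)$ in $\dom f$, whence $\ip vw\le dG_1(x)(w)$. By \eqref{chart}, this means that $v=\Xi(u,\nu)$ with $\nu\in D(u)$. Since $v\notin N$, expansion \eqref{aniso} holds and $\nu\in\inte D(u)$. Furthermore, the matrix
\[
A:=\nabla^2\big(\alpha_1-\ip\nu\gamma\big)(u)
\]
is nonsingular, because $\det A=\det\Xi'(u,\nu)$.

On the unit sphere, $\sigma_{u,2}\ge0$, and $\sigma_{u,1}-\ip\nu\cdot$ is positive wherever $\sigma_{u,2}=0$. By compactness and homogeneity there are $c,L>0$ with
\[
\sigma_{u,1}(y)-\ip\nu y+L\sigma_{u,2}(y)\ge2c\|y\|\quad\text{for all }y.
\]
For $x'=(u+p,\gamma(u+p)+y)\in\dom f$ near $x$, the second component of \eqref{aniso} gives $\sigma_{u,2}(y)=o(\|p\|^2+\|y\|)$. The first component then gives
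\begin{align}
f(x')-f(x)-\ip v{x'-x}&=\tfrac12\ip{Ap}p+\sigma_{u,1}(y)-\ip\nu y+o(\|p\|^2+\|y\|)\label{fexp}\\
&\ge\tfrac12\ip{Ap}p+c\|y\|+o(\|p\|^2).\label{flow}
\end{align}
Let $w=(p_0,\gamma'(u)p_0+y_0)$. If $x'=x+\tau w'$ with $\tau\downarrow0$ and $w'\to w$, then $(p,y)/\tau\to(p_0,y_0)$. For $y_0\ne0$, \eqref{flow} shows that $w\notin\mathcal C_f(x,v)$ and $d^2f(x|v)(w)=\infty$. For $y_0=0$, it shows that $d^2f(x|v)(w)\ge\ip{Ap_0}{p_0}$.

\medskip\noindent{\bf Step 3: recovery along a parabola.}
Let $y_0=0$ and $z:=(0,\gamma''(u)(p_0,p_0))$. By \eqref{aniso}, $G_2(x_{u+\tau p_0})=o(\tau^2)$. The MSQC thus gives, for all small $\tau>0$, points
\[
\dom f\ni x^\tau=x_{u+\tau p_0}+o(\tau^2)=x+\tau w+\tfrac12\tau^2z+o(\tau^2).
\]
Their coordinates are $p=\tau p_0+o(\tau^2)$ and $y=o(\tau^2)$. By \eqref{fexp}, $\Delta^2_\tau f(x|v)((x^\tau-x)/\tau)\to\ip{Ap_0}{p_0}$. Consequently $w\in\mathcal C_f(x,v)$, every sequence $\tau_k\downarrow0$ has a recovery sequence, and \eqref{pineq} gives
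\[
d^2f(x|v)(w)=\ip{Ap_0}{p_0}=d^2f(x)(w|z)-\ip vz.
\]
All the assertions follow.
\end{proof}

For these tilts there is no gap between necessary and sufficient optimality conditions.

\begin{corollary}
Let $x$ and $v$ be as in Theorem \ref{generic}. The following are equivalent: {\bf(i)} $x$ is a local minimizer of \eqref{prob}; {\bf(ii)} $d^2f(x)(w|z)\ge\ip vz$ for all $w\in\mathcal C_f(x,v)$ and all $z$; {\bf(iii)} $x$ is a local minimizer of \eqref{prob} with quadratic growth.
\end{corollary}
\begin{proof}
The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii) follow from the definitions. Under (ii), the nonsingular matrix $A$ is positive semidefinite, hence positive definite, and \eqref{flow} gives (iii).
\end{proof}

\begin{remark}
The MSQC cannot be omitted from Theorem \ref{generic}. Let $\gamma$ be a primitive of the Cantor function, let $F\in C^\infty(\R^2)$ vanish exactly on the graph of $\gamma$, and let $\vartheta=\delta_{\{0\}}$. For almost every $c\in[0,1]$ there is $u$ with $\gamma'(u)=c$ and $\gamma''(u)=\infty$. For each $t>0$, the vector $v=t(-c,1)$ is then a regular subgradient at $x=(u,\gamma(u))$, and $d^2f(x|v)((1,c))=-\infty$. These vectors fill a set of positive measure.
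\end{remark}

\section{Functions $f$ with a prescribed exceptional set}\label{sec5}

From now on $n\ge2$, and $C,C_0,C_1,C_2$ denote constants that depend only on $n$. Fix a smooth $\chi:\R^n\to[0,1]$ that equals $1$ on $\B$ and is supported in $2\B$.

\subsection{Large Hessians near a null set}

\begin{lemma}\label{laplace}
There is $C_0\ge1$ with the following property. For every null set $N$, bounded set $S$ and $\eps>0$, there are $\psi\in\cD$ and an open set $V\supset N$ such that $\psi$ is $C^\infty$ on $V$ and
\[
\|\nabla^2\psi\|\le C_0\ \text{ on }\R^n,\qquad\tr\nabla^2\psi\ge1\ \text{ on }V,\qquad|\psi|+\|\nabla\psi\|\le\eps\ \text{ on }S.
\]
\end{lemma}
\begin{proof}
{\bf Step 1: a Hessian controlled by its trace.}
Let $p:=n+2$. For $g\in C_c^\infty(\R^n)$, let $\Gamma g$ be the Newtonian potential of $g$ minus its first-order Taylor polynomial at $0$, so that $\tr\nabla^2\Gamma g=g$. The function
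\[
Tg(v):=\sup_{v'\ne v}\frac{\|\nabla\Gamma g(v')-\nabla\Gamma g(v)\|}{\|v'-v\|}
\]
is lower semicontinuous (lsc) and dominates $\|\nabla^2\Gamma g\|$. By Morrey's inequality, $(Tg)^{n+1}$ is at most a constant times the Hardy--Littlewood maximal function of $\|\nabla^2\Gamma g\|^{n+1}$. The maximal theorem and the Calder\'on--Zygmund inequality \cite[Chapters I--III]{Stein} give $\|Tg\|_{L^p}\le C_1\|g\|_{L^p}$.

An lsc function $h:\R^n\to[0,\infty]$ in $L^p$ is an increasing pointwise limit of nonnegative $C_c^\infty$ functions. Passing to a subsequence and taking differences, we can write $h=\sum_ig_i$ everywhere, with $0\le g_i\in C_c^\infty$ and $\sum_i\|g_i\|_{L^p}\le2\|h\|_{L^p}$.

Take an open set $U\supset N$ of small measure, and let $h_0$ equal $2$ on $U$ and $0$ elsewhere. Given $h_l$, decompose it as $\sum_ig_{l,i}$ in this way and set $h_{l+1}:=(4C_1)^{-1}\sum_iTg_{l,i}$. This function is lsc, and $\|h_{l+1}\|_{L^p}\le\frac12\|h_l\|_{L^p}$. Enumerate all the $g_{l,i}$ as $(g_j)$ and put $g:=\sum_jg_j=\sum_lh_l$. Then
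\[
\sum_j\|g_j\|_{L^p}\le8|U|^{1/p},\qquad\sum_jTg_j\le4C_1g\quad\text{everywhere}.
\]
The series $\varphi:=\sum_j\Gamma g_j$ converges in $W^{2,p}_{\rm loc}$ and in $C^1_{\rm loc}$, and $\varphi\to0$ locally uniformly as $|U|\to0$. If $g(v)<\infty$, the difference quotients of $\nabla\Gamma g_j$ at $v$ are dominated by the summable sequence $Tg_j(v)$. Hence $\varphi$ is twice differentiable at \emph{every} such $v$, and
\begin{equation}\label{rdf}
\tr\nabla^2\varphi(v)=g(v),\qquad\|\nabla\varphi(v')-\nabla\varphi(v)\|\le4C_1g(v)\|v'-v\|\quad\text{for all }v'.
\end{equation}
In particular $\|\nabla^2\varphi(v)\|\le4C_1g(v)$.

\medskip\noindent{\bf Step 2: truncation.}
The set $V:=\{g>1\}$ is open and contains $N$, and $|V|\le8^p|U|$. Let $\kappa\in(0,\frac12)$. A multiple of the regularized distance \cite[Chapter VI, Theorem 2]{Stein} is a function $\varrho\in C^\infty(V)$ with
\[
\kappa d_V/C\le\varrho\le\kappa d_V,\qquad\|\nabla\varrho\|\le\kappa,\qquad\varrho\|\nabla^2\varrho\|\le\kappa^2.
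\]
Fix a smooth probability density $\theta$ supported in $\B$ that is a nonincreasing function of $\|z\|$, and put $c_\theta:=\frac1{2n}\int\|z\|^2\theta(z)\,dz$. Let $\psi:=\varphi$ off $V$, and for $v\in V$ define
\[
\psi(v):=\int\varphi(v+\varrho(v)z)\theta(z)\,dz-c_\theta\varrho(v)^2,\qquad
\overline g(v):=\int g(v+\varrho(v)z)\theta(z)\,dz\ge1.
\]
The function $\psi$ is $C^\infty$ on $V$. With $J:=I+z\nabla\varrho(v)^\top$,
\[
\nabla^2\psi=\int J^\top\nabla^2\varphi(v+\varrho z)J\,\theta\,dz+\nabla^2\varrho\int\ip{\nabla\varphi(v+\varrho z)}z\theta\,dz-c_\theta\nabla^2(\varrho^2).
\]
Since $\theta$ is radially nonincreasing, $z\theta=-\nabla\zeta$ for a function $\zeta$ with $0\le\zeta\le\theta$. After integration by parts, the second integral equals $\varrho\int g(v+\varrho z)\zeta\,dz\in[0,\varrho\overline g]$. Using \eqref{rdf} and $\overline g\ge1$, we get
\[
\Big\|\nabla^2\psi(v)-\int\nabla^2\varphi(v+\varrho z)\theta\,dz\Big\|\le C\kappa\overline g(v).
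\]
Fix $\kappa$, depending only on $n$, so small that $\tr\nabla^2\psi\ge\overline g/2\ge\frac12$ on $V$. We also have $\|\nabla^2\psi\|\le C\overline g$ there.

To bound $\overline g(v)$, let $v_0$ be a nearest point to $v$ outside $V$. As $g(v_0)\le1$, the divergence theorem for $\nabla\varphi-\nabla\varphi(v_0)$ and \eqref{rdf} give $\int_{\B(v_0,2d_V(v))}g\le Cd_V(v)^n$. Hence $\overline g\le C$, and $\|\nabla^2\psi\|\le C$ on $V$.

\medskip\noindent{\bf Step 3: points outside $V$.}
Let $v_0\notin V$ and let $P$ be the quadratic expansion of $\varphi$ at $v_0$. The function $\varphi-q/n$ is subharmonic on $V$, so the mean value inequality gives $\psi\ge\varphi$. On the other hand, $\varrho(v)\le\|v-v_0\|$ for $v\in V$, whence
\[
\psi(v)=P(v)+c_\theta\varrho(v)^2(g(v_0)-1)+o(\|v-v_0\|^2)\le P(v)+o(\|v-v_0\|^2).
\]
Thus $P$ is also a quadratic expansion of $\psi$ at $v_0$, and $\|\nabla^2P\|\le4C_1$. Lemma \ref{glue}(i) gives $\psi\in\cD$ and $\|\nabla^2\psi\|\le C$ on $\R^n$.

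Finally, $\sup d_V\to0$ as $|U|\to0$, so $\psi\to0$ locally uniformly. Because the Hessians are uniformly bounded, $\nabla\psi\to0$ locally uniformly as well. For small $|U|$, the function $2\psi$ is as required.
\end{proof}

A gain in the trace is, to first order, a gain in the determinant. Repeating it in adapted coordinates makes the Hessian large without destroying convexity.

\begin{lemma}\label{large}
Let $B$ be an open ball, $N\subset B$ a null set and $M>0$. There are $h\in\cD$ and an open set $V$ with $N\subset V\subset B$ such that $h=q$ off $B$, $\nabla^2h\succeq\frac12I$ on $\R^n$, and $h$ is $C^\infty$ on $V$ with $\|\nabla^2h\|\ge M$ there.
\end{lemma}
\begin{proof}
Let $\delta:=1/(16nC_0^2)$, $h_0:=q$ and $V_0:=B$. We construct $h_l\in\cD$ and open sets $N\subset V_l\subset B$ such that $h_l=q$ off $B$, $h_l$ is $C^\infty$ on $V_l$, and
\[
\nabla^2h_l\succeq2^{-l}I\ \text{ on }\R^n,\qquad\log\det\nabla^2h_l\ge l\delta/4\ \text{ on }V_l.
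\]
Then $h:=(q+h_l)/2$ and $V:=V_l$ work for large $l$.

Given $h_l$, write $H:=\nabla^2h_l$. Take a smooth, locally finite partition of unity $(\lambda_i)_{i\ge1}$ on $V_l$ with compact supports, and let $A_i$ be a value of $H$ on $\supp\lambda_i$. Apply Lemma \ref{laplace} to $A_i^{1/2}N$, and compose the resulting function with $A_i^{1/2}$. This gives $\psi_i\in\cD$, smooth on an open set $U_i\supset N$. If the partition is fine enough, $A_i^{1/2}H^{-1/2}$ is as close to $I$ on $\supp\lambda_i$ as we wish. We may thus assume that $H^{-1/2}\nabla^2\psi_iH^{-1/2}$ has norm at most $\frac32C_0$ on $\supp\lambda_i$ and trace at least $\frac34$ on $U_i\cap\supp\lambda_i$.

Choose $\psi_i$ and $\nabla\psi_i$ so small on $\supp\lambda_i$ that
\[
|\lambda_i\psi_i|\le2^{-i}d_{V_l}^4,\qquad\|\nabla^2(\lambda_i\psi_i)-\lambda_i\nabla^2\psi_i\|\le2^{-i-l}/(4n).
\]
By Lemma \ref{glue}(ii), $\xi:=\sum_i\lambda_i\psi_i$ belongs to $\cD$. The matrix $S:=H^{-1/2}\nabla^2\xi H^{-1/2}$ satisfies $\|S\|\le2C_0$ everywhere. On the open set
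\[
V_{l+1}:=V_l\setminus\bigcup_i(\supp\lambda_i\setminus U_i)\supset N,
\]
the function $\xi$ is smooth and $\tr S\ge\frac12$. Put $h_{l+1}:=h_l+\delta\xi$. Since $\|\delta S\|\le\frac12$, we have $\nabla^2h_{l+1}\succeq\frac12H$. On $V_{l+1}$,
\[
\log\det(I+\delta S)\ge\delta\tr S-n\delta^2\|S\|^2\ge\delta/4,
\]
which completes the induction.
\end{proof}

\subsection{Covering a null set by gradient images of isolated balls}

The mapping $\nabla h$ stretches every small ball in $V$ into a long set. There is enough room along these sets to choose widely separated points.

\begin{lemma}\label{balls}
Let $B$ be an open ball, $N\subset B$ a null set, $K\ge2$ and $\eps\in(0,1)$. There are $e\in\cD$, an open set $W\subset B$ and a countable family $\cQ$ of closed balls, each labelled $0$ or $1$, with the following properties.
\begin{enumerate}
\item[(i)] $e=q$ off $B$, $\|\nabla^2e\|\le C_2$, and $e-\frac12q$ is affine on each $Q\in\cQ$.
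\item[(ii)] The balls $KQ$ are pairwise disjoint subsets of $W$ and form a locally finite family in $W$. Moreover, $Kr_Q\le\eps d_W^2$ on $KQ$.
\item[(iii)] For each of the two labels, the sets $\nabla e(\inte Q)$ with $Q$ of that label cover $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $L:=2(224K)^n$, and take $h$ and $V$ from Lemma \ref{large} with $M:=25KL$. The mapping $\Psi:=\nabla h$ is a homeomorphism of $\R^n$ that equals the identity off $B$. Its inverse is the gradient of the conjugate $h^*$, and is $2$-Lipschitz and everywhere differentiable. Thus $h^*\in\cD$, $\|\nabla^2h^*\|\le2$, and $h^*=q$ off $B$. Let $W:=\Psi(V)\subset B$.

Call $t>0$ admissible at $v\in V$ if
\[
\B(v,t)\subset V,\qquad\diam\Psi(\B(v,t))\ge Mt,\qquad4Kt\le\eps d_W^2\ \text{ on }\Psi(\B(v,t))+4Kt\B.
\]
Let $t_0(v)$ be the supremum of the numbers $t'$ such that all $t\le t'$ are admissible, and let $t_0:=0$ off $V$. Since $h$ is smooth on $V$ with $\|\nabla^2h\|\ge M$, the function $t_0$ is bounded away from $0$ on compact subsets of $V$. Hence
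\[
t(v):=\inf_{v'}\Big\{\frac{t_0(v')}2+\frac{\|v-v'\|}{27K}\Big\}
\]
is $\frac1{27K}$-Lipschitz, and it is positive and admissible at each $v\in V$. Choose a maximal disjoint family of balls $\B(v_i,t_i/4)$ with $v_i\in V$ and $t_i:=t(v_i)$. By maximality and the Lipschitz bound, the open balls $\inte\B(v_i,t_i)$ cover $V$.

For the pairs $(i,a)$ with $a\in\{0,1\}$ we choose, one after another, points $x_{i,a}\in\Psi(\B(v_i,t_i))$ such that the balls $\B(x_{i,a},4Kt_i)$ are disjoint. To see that this is possible, suppose that $x\in\Psi(\B(v_i,t_i))$ and that $\B(x,4Kt_i)$ meets an earlier ball, with first index $j$. Applying $\Psi^{-1}$ gives $\|v_i-v_j\|\le9K(t_i+t_j)$. It follows that $t_i/2\le t_j\le2t_i$ and $\|v_i-v_j\|\le27Kt_i$. The balls $\B(v_j,t_i/8)$ for such $j$ are disjoint subsets of $\B(v_i,28Kt_i)$, so at most $L$ earlier balls are involved. The forbidden points $x$ therefore lie in at most $L$ balls of diameter at most $24Kt_i$. These cannot cover $\Psi(\B(v_i,t_i))$, which is connected and has diameter at least $25KLt_i$.

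Let $\cQ$ consist of the balls $\B(x_{i,a},4t_i)$, with label $a$. If such a ball $Q$ has $KQ$ meeting a compact set $S\subset W$, then $\B(v_i,9Kt_i)$ meets the compact set $\Psi^{-1}(S)\subset V$. This bounds $t_i$ from below, so it happens for only finitely many $i$. Together with admissibility, this proves (ii).

Finally, put $P_Q(x):=h^*(x_Q)+\ip{\nabla h^*(x_Q)}{x-x_Q}+\frac14\|x-x_Q\|^2$ and
\[
e:=h^*+\sum_{Q\in\cQ}\chi\Big(\frac{\cdot-x_Q}{r_Q}\Big)(P_Q-h^*).
\]
The summands have disjoint supports, Hessians bounded by $C$, and absolute values at most $Cr_Q^2\le Cd_W^4$ on their supports. Lemma \ref{glue}(ii) gives (i). For $Q=\B(x_{i,a},4t_i)$ we have $\nabla e(\inte Q)=\inte\B(\Psi^{-1}(x_{i,a}),2t_i)\supset\inte\B(v_i,t_i)$, which gives (iii).
\end{proof}

\subsection{The example}

\begin{theorem}\label{example}
Let $n\ge2$ and let $N\subset\R^n$ be a null analytic set. Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing with $\omega(t)/t\to\infty$ as $t\downarrow0$. There are an everywhere parabolically semidifferentiable function $f\in C^1(\R^n)$ and a set $X^*\subset\R^n$ with $\nabla f(X^*)=N$ such that the following assertions hold.
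\begin{enumerate}
\item[(i)] For some $c>0$, $\|\nabla f(x)-\nabla f(x')\|\le c\,\omega(\|x-x'\|)$ whenever $0<\|x-x'\|\le1$.
\item[(ii)] At each $x\notin X^*$, $f$ has a quadratic expansion, and so is parabolically regular and properly twice epi-differentiable for $\nabla f(x)$.
\item[(iii)] At each $x\in X^*$, $f$ is neither parabolically regular nor twice epi-differentiable for $\nabla f(x)$.
\end{enumerate}
In particular, $f$ satisfies Assumption \ref{ass} with $F=f$ and $\vartheta(t)=t$, the MSQC holds everywhere, and $\cE(f)=N$.
\end{theorem}
\begin{proof}
If $N=\emptyset$, take $f=0$. Otherwise let $\Sigma$ be the space of binary sequences with infinitely many ones. It is homeomorphic to $\mathbb N^{\mathbb N}$, so there is a continuous surjection $\pi:\Sigma\to N$. For a finite binary word $s$, let $N_s$ be the image of the sequences beginning with $s$. For $k\ge1$ put $\mu_k:=2^{k+3}$, and choose $\eps_k\in(0,2^{-k}]$ such that
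\begin{equation}\label{modulus}
\mu_k^2t\le2^{-k}\omega(t)\quad\text{for }0<t\le\eps_k.
\end{equation}

\noindent{\bf Step 1: a tree of balls.}
We construct $\phi_k\in\cD$ and disjoint families $\cQ_k$ of closed balls such that $\phi_k-2^{-k}q$ is affine on each $Q\in\cQ_k$. Let $\cQ_0$ consist of the unit balls centered at the points of $10\mathbb Z^n$. With $\lambda:=1/(10\sqrt n)$, put
\[
\phi_0:=\lambda q+(1-\lambda)\sum_{a\in10\mathbb Z^n}(\chi q)(\cdot-a).
\]
The sets $\nabla\phi_0(\inte Q)$, $Q\in\cQ_0$, are the open unit balls centered at the points of $n^{-1/2}\mathbb Z^n$. They cover $\R^n$.

Let $k\ge1$. For each $P\in\cQ_{k-1}$, apply Lemma \ref{balls} to the ball $\inte P$ and the null set $\{x\in\inte P\mid\nabla\phi_{k-1}(x)\in N\}$, with $K=\mu_k^2$ and $\eps=\eps_k$. We obtain $e_P$, $W_P$ and a family of labelled balls, called the children of $P$. Let $\cQ_k$ be the family of all these children, and set
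\[
\Omega_k:=\bigcup_{P\in\cQ_{k-1}}W_P,\qquad\phi_k:=\phi_{k-1}+2^{1-k}\sum_{P\in\cQ_{k-1}}(e_P-q).
\]
The balls $Z_Q:=\mu_k^2Q$, $Q\in\cQ_k$, are disjoint and locally finite in $\Omega_k$. Each $Z_Q$ lies in the interior of the parent of $Q$, and
\begin{equation}\label{zone}
\mu_k^2r_Q\le\eps_kd_{\Omega_k}^2\le\eps_k\quad\text{on }Z_Q.
\end{equation}
The function $e_P-q$ is supported in $P$, has Hessian bounded by $C$, and is bounded by $Cr_P^2$. So $\phi_k\in\cD$, by local finiteness if $k=1$, and by \eqref{zone} and Lemma \ref{glue}(ii) with $\Omega_{k-1}$ if $k\ge2$. The function $\phi_k-\phi_{k-1}$ and its first two derivatives are bounded by $C2^{-k}$. Hence $\phi_k$ converges to some $\phi\in\cD$, uniformly together with its first two derivatives.

On $\inte P$ we have $\nabla\phi_{k-1}(x)=b+2^{1-k}x$ for some vector $b$, and so $\nabla\phi_k(x)=b+2^{1-k}\nabla e_P(x)$. Thus $\phi_k-2^{-k}q$ is affine on each child of $P$, and Lemma \ref{balls}(iii) shows that
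\begin{equation}\label{child}
\text{each }v\in N\cap\nabla\phi_{k-1}(\inte P)\text{ lies in }\nabla\phi_k(\inte Q)\text{ for a child $Q$ of $P$ of either label}.
\end{equation}
Let $X:=\bigcap_k\Omega_k$. The points $x\in X$ correspond bijectively to the chains $Q_0\supset Q_1\supset\cdots$ with $Q_k\in\cQ_k$, through $\{x\}=\bigcap_kQ_k$. At such a point $\nabla^2\phi(x)=\lim_k2^{-k}I=0$, and the sets $\nabla\phi_k(Q_k)$ shrink to the point $\nabla\phi(x)$.

\medskip\noindent{\bf Step 2: selecting $N$.}
For $Q\in\cQ_k$ with $k\ge1$, let $s(Q)$ be the word of length $k$ formed by the labels along the chain leading to $Q$. Call $Q$ \emph{marked} if its label is $1$ and $\nabla\phi_k(Q)$ meets $N_{s(Q)}$. Let $X^*$ be the set of points of $X$ whose chain contains infinitely many marked balls.

If $x\in X^*$, its labels form a sequence $\varsigma\in\Sigma$. The sets $N_{s(Q_k)}$ shrink to $\pi(\varsigma)$, so $\nabla\phi(x)=\pi(\varsigma)\in N$. Conversely, let $v=\pi(\varsigma)$. By \eqref{child} there is a chain with label sequence $\varsigma$ and with $v\in\nabla\phi_k(\inte Q_k)$ for all $k$. Each of its balls with label $1$ is marked. Hence
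\begin{equation}\label{onto}
\nabla\phi(X^*)=N.
\end{equation}

\noindent{\bf Step 3: narrow wells.}
As $n\ge2$, there are unit vectors $\overline w$ and $w_k$ with $\|w_k-\overline w\|=1/k$. For $Q\in\cQ_k$ with $k\ge1$, put $\ell_Q:=\mu_kr_Q$ and $y_Q:=x_Q+\ell_Qw_k$. Define
\[
b_Q(x):=-\ell_Q^2\,\chi\Big(\frac{2(x-y_Q)}{r_Q}\Big)\ \text{ if $Q$ is marked},\qquad b_Q:=0\ \text{ otherwise}.
\]
The support of $b_Q$ lies in $\B(y_Q,r_Q)\subset2\mu_kQ\subset Z_Q$. Set
\[
\beta_k:=\sum_{Q\in\cQ_k}b_Q,\qquad f:=\phi+\sum_{k\ge1}\beta_k.
\]
By \eqref{zone} and Lemma \ref{glue}(ii), $\beta_k\in\cD$ and
\begin{equation}\label{beta}
|\beta_k|\le\eps_k^2d_{\Omega_k}^4,\qquad\|\nabla\beta_k\|\le C\eps_k,\qquad\|\nabla^2\beta_k\|\le C\mu_k^2.
\end{equation}
Thus $f\in C^1(\R^n)$. For $t=\|x-x'\|\in(0,1]$, relation \eqref{modulus} gives
\[
\|\nabla\beta_k(x)-\nabla\beta_k(x')\|\le C\mu_k^2\min\{t,\eps_k\}\le C2^{-k}\omega(t).
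\]
Since $\nabla\phi$ is Lipschitz and $t/\omega(t)$ is bounded, (i) follows.

\medskip\noindent{\bf Step 4: points outside $X^*$.}
If $x\notin X$, then $x\notin\Omega_k$ for some $k$. The sets $\Omega_l$ decrease, so \eqref{beta} gives $\sum_{l\ge k}|\beta_l(x')|\le\|x'-x\|^4$. Hence $f$ has a quadratic expansion at $x$.

Now let $x\in X$, with chain $(Q_k)$, and put $v:=\nabla\phi(x)$. If $Q\in\cQ_k$ and $Q\ne Q_k$, then $x\notin Z_Q$. Every $x'\in2\mu_kQ$ therefore satisfies $\|x'-x\|\ge\mu_k\ell_Q/2$. It follows that $|(\beta_k-b_{Q_k})(x')|\le4\mu_k^{-2}\|x'-x\|^2$ for all $x'$. Each function $\beta_k-b_{Q_k}$ also vanishes near $x$. Summing over $k$ and using $\nabla^2\phi(x)=0$, we obtain
\begin{equation}\label{key}
f(x')=f(x)+\ip v{x'-x}+\sum_{k\ge1}b_{Q_k}(x')+o(\|x'-x\|^2).
\end{equation}
Write $\ell_k:=\ell_{Q_k}$. Since $x\in Q_k$ and $Z_{Q_{k+1}}\subset Q_k$, we have
\begin{equation}\label{support}
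b_{Q_k}(x')\ne0\ \Longrightarrow\ \Big\|\frac{x'-x}{\ell_k}-w_k\Big\|\le\frac2{\mu_k}\le\frac18;\qquad\ell_{k+1}\le\frac{\ell_k}{16};\qquad\ell_k\le2^{-k}.
\end{equation}
If $x\notin X^*$, the sum in \eqref{key} has finitely many nonzero terms and vanishes near $x$. So $f$ has a quadratic expansion at every point outside $X^*$. At such a point $f$ is parabolically semidifferentiable, and $\Delta^2_\tau f(x|\nabla f(x))$ converges locally uniformly to a quadratic form. This proves (ii).

\medskip\noindent{\bf Step 5: points of $X^*$.}
Let $x\in X^*$. By \eqref{support}, the wells in \eqref{key} have disjoint supports and their sum is $O(\|x'-x\|^2)$. So $\nabla f(x)=v$, and \eqref{onto} gives $\nabla f(X^*)=N$.

We claim that every parabola issuing from $x$ with initial velocity $w\ne0$ eventually avoids these wells. Suppose that $b_{Q_k}(x+\tau w+\frac12\tau^2z')\ne0$ along a sequence of triples $(\tau,z',k)$ with $\tau\downarrow0$ and $z'$ bounded. By \eqref{support}, $k\to\infty$, $\tau=O(\ell_k)=O(2^{-k})$, and
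\[
\Big\|\frac w{\|w\|}-w_k\Big\|=O(\tau+\mu_k^{-1})=O(2^{-k}).
\]
This forces $w/\|w\|=\overline w$ and then $1/k=O(2^{-k})$, which is false. For $w=0$, the wells contribute only $O(\tau^4)$. By \eqref{key}, $f$ is parabolically semidifferentiable at $x$, and
\[
d^2f(x)(w|z)-\ip vz=0\quad\text{for all }w,z.
\]
On the other hand, $(y_{Q_k}-x)/\ell_k\to\overline w$. Along the indices $k$ for which $Q_k$ is marked, \eqref{key} gives $\Delta^2_{\ell_k}f(x|v)((y_{Q_k}-x)/\ell_k)\to-2$. Hence $d^2f(x|v)(\overline w)\le-2$, and parabolic regularity fails.

Lastly, take $\tau_k:=\ell_k/2$ and any sequence $w^k\to\overline w$. By \eqref{support}, for large $k$ all the wells in \eqref{key} vanish at $x+\tau_kw^k$. Thus $\Delta^2_{\tau_k}f(x|v)(w^k)\to0\ne d^2f(x|v)(\overline w)$, and twice epi-differentiability fails too. This proves (iii).
\end{proof}

\begin{remark}
Theorem \ref{example} fails for $\omega(t)=t$ and for $n=1$ whenever $N\ne\emptyset$. Indeed, if $f\in C^1$ is parabolically semidifferentiable at $x$, then $\Delta^2_\tau f(x|\nabla f(x))$ converges pointwise. When $\nabla f$ is locally Lipschitz, these quotients are equi-Lipschitz on bounded sets. When $n=1$, they are determined by their values at $\pm1$ through scaling. In either case the convergence is locally uniform, so both properties hold at $x$.
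\end{remark}

Combining the two theorems with Lemma \ref{analytic} in the Appendix yields the announced characterization.

\begin{corollary}\label{main}
Let $n\ge2$. A set $N\subset\R^n$ equals $\cE(f)$ for some function \eqref{ffun} satisfying Assumption \ref{ass} if and only if $N$ is analytic and Lebesgue null.
\end{corollary}

For instance, $N$ may be a null dense $G_\delta$ set of Hausdorff dimension $n$, or a non-Borel analytic subset of a line. Every null set is contained in a null $G_\delta$ set. Hence, for $n\ge2$, the null sets in Theorem \ref{generic} cannot be replaced by any smaller family that is closed under taking subsets.

\appendix
\section{}

\begin{lemma}\label{analytic}
Under Assumption \ref{ass}, the set $\cE(f)$ is analytic.
\end{lemma}
\begin{proof}
The set $\dom f$ is relatively closed in $\cO$, and $f$ is continuous relative to it. The points $x\in\dom f$ for which the MSQC inequality holds with $\kappa=l$ on $\inte\B(x,1/l)$ form a relatively closed set. Hence the MSQC is a Borel condition on $x$.

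For $c\in\R$, the set of $(x,v,\tau,w')$ with $x\in\dom f$, $\tau>0$ and $\Delta^2_\tau f(x|v)(w')<c$ is $\sigma$-compact. This property survives the addition of open or closed constraints and passes to projections. Consequently, the infima of $\Delta^2_\tau f(x|v)(w')$ over $\|w'-w\|<1/l$ or over $\|w'-w\|\le R\tau$, with or without a further infimum over $0<\tau<1/l$, are Borel functions of the remaining variables. The second and third expressions in \eqref{pineq} are therefore Borel in $(x,v,w)$. The same argument with first-order quotients shows that $v\in\widehat\partial f(x)$ and $w\in\mathcal C_f(x,v)$ are Borel conditions.

Parabolic regularity fails exactly when \eqref{pineq} is strict for some $w\in\mathcal C_f(x,v)$. Since $d^2f(x|v)(0)\le0$, properness fails exactly when $d^2f(x|v)(w)=-\infty$ for some $w$. Twice epi-differentiability fails exactly when there are $w$, $c\in\R$, $l\in\mathbb N$ and a sequence $\tau_k\downarrow0$ such that
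\[
d^2f(x|v)(w)<c\le\inf_{\|w'-w\|<1/l}\Delta^2_{\tau_k}f(x|v)(w')\quad\text{for all }k.
\]
Each condition is Borel in $(x,v)$ and the witnesses. Thus $\cE(f)$ is a projection of a Borel subset of a Polish space.
\end{proof}

\end{document}
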